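\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\on}{\operatorname}
\newcommand{\tri}{\boldsymbol{\Delta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Sharp degree and symmetry barriers for Mat\'ern fields assembled triangle by triangle from bivariate splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian model on continuous bivariate splines is especially sparse when its precision matrix is a sum of positive semidefinite contributions, each determined by a single triangle. Liu, Guillas and Lai proposed such a model for the Mat\'ern field with covariance $(\kappa^2-\Delta)^{-2}$. We show that it converges to a different field, of infinite variance, and we determine when any model of this form can succeed. Fix the spline degree $d$, and consider quasi-uniform triangulations of a rectangle with Neumann boundary conditions. A translation invariant assembly rule converging to the covariance $(\kappa^2-\Delta)^{-\alpha}$ exists if and only if $\alpha$ is an integer and $d\geq\alpha$. If the rule is also rotation invariant, the threshold becomes $d\geq2\lfloor\alpha/2\rfloor+1$. If it is also reflection invariant, only $\alpha=1$ is possible, whatever the degree. The lower bounds need only weak convergence on one disc of a uniform mesh, so no treatment of the boundary avoids them. The thresholds are attained by explicit rules whose covariance error is of second order in the operator norm.
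\end{abstract}

\section{Introduction}
\label{sec:intro}
Much of spatial statistics relies on replacing a Gaussian field by a Gaussian Markov random field (GMRF), whose sparse precision matrix makes likelihoods and predictions affordable. The usual target is the Mat\'ern field. In the plane it is the stationary solution of the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
(\kappa^2-\Delta)^{\alpha/2}x(\bu)=W(\bu),\qquad \kappa>0,\quad\alpha>0,
\end{equation}
where $W$ is white noise and the scale parameter has been set to one \citep{whittle}. Its covariance $r_\alpha$ has Fourier transform
\begin{equation}\label{spec}
S(\xi)=(\kappa^2+\xi_1^2+\xi_2^2)^{-\alpha}.
\end{equation}
The variance is finite exactly when $\alpha>1$, and the smoothness is then $\nu=\alpha-1$.

For integer $\alpha$, \cite{lrl} discretised (\ref{spde}) with linear finite elements and a lumped mass matrix. In the resulting GMRF, vertices interact when they are at most $\alpha$ edges apart. \cite{lgl} extended the construction to continuous splines of degree $d$. For $\alpha=2$ and $d\geq2$ they also introduced the least squares precision matrix
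\begin{equation}\label{ls}
\mathbf{Q}_2^{LS}=\kappa^4\mathbf{M}+2\kappa^2\mathbf{K}+\mathbf{R},
\end{equation}
where $\mathbf M$ and $\mathbf K$ are the mass and stiffness matrices and $\mathbf R$ is the Gram matrix of the Laplacians, taken on each triangle separately. Only coefficients of a common triangle interact in (\ref{ls}). This suggests that a higher degree can take the place of a wider neighbourhood. The question of this paper is how far that exchange can go.

Later analyses of the SPDE approach concern particular schemes. \cite{ck} obtained covariance error rates for Galerkin approximations, \cite{bk} treated fractional $\alpha$ by rational approximation, and \cite{abs} included the effect of mass lumping. \cite{guinness} showed that the standard scheme on a grid does not approximate the inverse covariance matrix well. For elliptic equations of order $2\alpha$, the classical lower bounds on the degree assume a conforming element \citep{zenisek}. Nonconforming elements are available for $\alpha=2$ \citep{morley} and for all integers $\alpha$ \citep{liwu}, but they are not continuous splines, and those of \cite{liwu} carry several parameters at each vertex when $\alpha\geq3$. We know of no earlier result that decides which Mat\'ern fields are limits of models with the structure of (\ref{ls}).

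We settle this for rules of fixed degree that are invariant under translations, under rigid motions, or under all isometries. The three answers are different. For $\alpha=2$, quadratics suffice if the rule may use a preferred direction. Cubics are needed, and suffice, if it may only distinguish clockwise from anticlockwise. No degree suffices if it may use neither, and (\ref{ls}) is a rule of this last kind.

Several of the ingredients are known. That a mirror symmetric nearest neighbour field is reflection positive is a standard fact of statistical mechanics \citep{fils}. \cite{arici} showed by residues that a rational spectral density with a multiple pole is not reflection positive. In one dimension, counting even and odd state variables by the signature of a Hankel form goes back to network synthesis and to reversible Markov models \citep{yt,ak}. We combine such a count with a localisation argument, which recovers the spectral density at complex frequencies from weak convergence on a disc. Our construction joins the elements of \cite{morley}, \cite{cr} and \cite{rt} in a chain, and stores their parameters in the coefficients of one continuous spline.

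Section \ref{sec:main} defines the class of models and gives the classification, the lower bounds and the optimal rules. Section \ref{sec:examples} treats $\alpha=2$ in more detail and identifies the limit of (\ref{ls}). Section \ref{sec:discuss} discusses the scope of the results. All proofs are collected in the Appendix.

\section{Triangle-by-triangle models using bivariate splines}
\label{sec:main}
\subsection{B-form splines and assembly rules}
\label{subsec:rules}
Let $\Omega$ be a rectangle, with $L^2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $L=\kappa^2-\Delta$ with Neumann boundary conditions. For a triangulation $\tri$ of $\Omega$, write $h_T$ for the diameter of a triangle $T$ and $h=\max h_T$. A family of triangulations is quasi-uniform if every triangle contains a disc of radius $h/\beta$, for a fixed $\beta$.

The space $S_d^0(\tri)$ consists of the continuous functions whose restriction to each triangle lies in $\mathcal P_d$, the polynomials of degree at most $d$. Its B-form basis has one function for each domain point $(i\bv_1+j\bv_2+k\bv_3)/d$, $i+j+k=d$, where $\bv_1,\bv_2,\bv_3$ are the vertices of a triangle. This function is supported on the triangles containing the point. The restriction of a spline to an edge depends only on the B-coefficients on that edge \citep{ls}.

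A \emph{rule of degree $d$} assigns a positive semidefinite quadratic form $q_{T,\Gamma}$ on $\mathcal P_d$ to every triangle $T$ in the plane and every subset $\Gamma$ of its edges. On a triangulation we take $\Gamma$ to be the set of boundary edges of $T$, abbreviate the form to $q_T$, and put
\begin{equation}\label{assembly}
q(s)=\sum_{T\in\tri}q_T(s|_T),\qquad s\in S_d^0(\tri).
\end{equation}
We require $q$ to be positive definite, and let $x_{\tri}$ be the Gaussian spline with density proportional to $\exp\{-q(s)/2\}$. Its B-coefficients form a GMRF in which only coefficients of a common triangle interact. The forms may depend in any way on $\kappa$, on $\alpha$, and on the size and shape of $T$. No boundedness or scaling law is assumed.

A rule is \emph{invariant} under an isometry $\theta$ if $q_{\theta T,\theta\Gamma}(p\circ\theta^{-1})=q_{T,\Gamma}(p)$ for all $T$, $\Gamma$ and $p$. For example, (\ref{ls}) comes from
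\begin{equation}\label{lsrule}
q_T(p)=\int_T\kappa^4p^2+2\kappa^2|\nabla p|^2+(\Delta p)^2,
\end{equation}
which is invariant under all isometries. A rule is \emph{consistent for $\alpha$} if
$$\on{Cov}\big(\langle f,x_{\tri}\rangle,\langle g,x_{\tri}\rangle\big)\longrightarrow\langle f,L^{-\alpha}g\rangle\qquad\text{for all }f,g\in C_c^\infty(\Omega),$$
along every quasi-uniform sequence of triangulations with $h\to0$.

\subsection{The attainable Mat\'ern fields}
\label{subsec:class}
Our main result is the following classification.

\begin{theorem}\label{main}
Let $\Omega$ be a rectangle, $\kappa>0$, $\alpha>0$ and $d\geq1$. There is a rule of degree $d$ that is consistent for $\alpha$ and invariant under
\begin{itemize}
\item[(1)] all translations, if and only if $\alpha$ is an integer and $d\geq\alpha$;
\item[(2)] all translations and rotations, if and only if $\alpha$ is an integer and $d\geq2\lfloor\alpha/2\rfloor+1$;
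\item[(3)] all isometries, if and only if $\alpha=1$.
\end{itemize}
\end{theorem}

The necessity of these conditions does not come from irregular meshes or from the boundary. Fix $\gamma>0$ and put $\be_1=(1,0)$ and $\be_2=(1/2,\gamma)$. Let $\mathcal T_h$ be the triangulation of the plane with vertex set $\Lambda_h=h(\mathbb Z\be_1+\mathbb Z\be_2)$ and edges parallel to $\be_1$, $\be_2$ and $\be_2-\be_1$. It is equilateral for $\gamma=\sqrt3/2$. For $\gamma=1/2$ it is a rotated grid of squares cut by parallel diagonals.

\begin{prop}\label{lower}
Let $U$ be an open disc and let $h\to0$ along a sequence. Let $x_h$ be a Gaussian spline with a positive definite precision form (\ref{assembly}), on a finite triangulation that contains all triangles of $\mathcal T_h$ meeting $U$. On these triangles let $q_T=q_{T,\emptyset}$ come from a fixed translation invariant rule of degree $d$. The other triangles and their forms are arbitrary. Suppose that, for some $\rho\in C^\infty(U\times U)$ and all $f,g\in C_c^\infty(U)$,
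\begin{equation}\label{local}
\on{Cov}\big(\langle f,x_h\rangle,\langle g,x_h\rangle\big)\longrightarrow\iint f(\bu)\{r_\alpha(\bu-\bv)+\rho(\bu,\bv)\}g(\bv)\,d\bu\,d\bv .
\end{equation}
Then:
\begin{itemize}
\item[(1)] $\alpha$ is an integer and $d\geq\alpha$;
\item[(2)] if the rule is invariant under the half-turn $\bu\mapsto-\bu$, then $d\geq2\lfloor\alpha/2\rfloor+1$;
\item[(3)] if the rule is invariant under the reflection $(u_1,u_2)\mapsto(u_1,-u_2)$, then $\alpha=1$.
\end{itemize}
\end{prop}

The thresholds have a simple interpretation. To separate the two sides of a line, a Mat\'ern field of integer order needs its normal derivatives of orders $0,\dots,\alpha-1$ on the line. Of these $\alpha$ quantities, $\lfloor\alpha/2\rfloor$ change sign when the sides are exchanged. A continuous spline has $d$ coefficients per edge along a mesh line. A half-turn changes the sign of $\lfloor(d-1)/2\rfloor$ combinations of them, and the reflection in the line changes none.

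\subsection{Rules of least degree}
\label{subsec:construct}
For $\alpha=1$ the usual rule $q_T(p)=\int_T\kappa^2p^2+|\nabla p|^2$ is consistent. Let $\alpha\geq2$ be an integer. From now on, derivatives of piecewise smooth functions are taken triangle by triangle. We write $\partial$ for the gradient of a scalar field and for the divergence of a vector field. Let $\Pi$ be averaging over each triangle, and let $I$ be linear interpolation at the vertices. We use three classical spaces.
\begin{itemize}
\item The Morley space $\mathcal M$ consists of the piecewise quadratics that are continuous at the vertices, and whose normal derivative is continuous at the midpoints of interior edges and zero at the midpoints of boundary edges.
\item The Crouzeix--Raviart space $\mathcal{CR}$ consists of the piecewise linear functions that are continuous at the midpoints of interior edges.
\item The Raviart--Thomas space $\mathcal{RT}$ consists of the vector fields of the form $\mathbf a+b\bu$, $b\in\mathbb R$, on each triangle, whose normal component is continuous across interior edges and zero on $\partial\Omega$.
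\end{itemize}
Give each edge $e$ an orientation, and let $\bn_e$ be its unit tangent turned anticlockwise by a right angle. Each space has one parameter per edge: the derivative along $\bn_e$, the value, and the component along $\bn_e$, respectively, all at the midpoint. The Morley space also has the vertex values as parameters.

A \emph{chain} is a tuple $z=(w,z_2,\dots,z_{\alpha-1})$ with $w\in\mathcal M$, $z_j\in\mathcal{CR}$ for even $j$, and $z_j\in\mathcal{RT}$ for odd $j$. For $\alpha=2$ it is just $w$. Put $y_2=\Delta w$ and $y_{j+1}=\partial z_j$, and with $c_j=\binom{\alpha}{j}\kappa^{2(\alpha-j)}$ define
\begin{equation}\label{energy}
E_T(z)=\int_Tc_0(Iw)^2+c_1|\nabla Iw|^2+c_2|\nabla^2w|^2+\sum_{j=3}^{\alpha}c_j|y_j|^2+h_T^{-2}\sum_{j=2}^{\alpha-1}|\Pi z_j-y_j|^2 .
\end{equation}
Here $|\nabla^2w|$ is the Frobenius norm of the Hessian. The last sum makes $z_j$ play the part of $\partial^jw$, and the other terms follow the binomial expansion of $L^\alpha$.

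A chain has one parameter per vertex and $\alpha-1$ per interior edge, so it can be stored in a spline. For an edge $e$ running from $a$ to $b$, with piecewise linear hat functions $\lambda_a$ and $\lambda_b$, let
$$\chi_{e,m}=\lambda_a\lambda_b(\lambda_b-\lambda_a)^m,\qquad 0\leq m\leq d-2 .$$
Every $s\in S_d^0(\tri)$ has a unique expansion
\begin{equation}\label{hier}
s=Is+\sum_e\sum_{m=0}^{d-2}a_{e,m}\chi_{e,m}+\sum_Ts_T,
\end{equation}
where $s_T$ vanishes outside the interior of $T$. The coefficients $a_{e,m}$ depend only on $s|_e$.

Choose an injection $m:\{1,\dots,\alpha-1\}\to\{0,\dots,d-2\}$ and define a chain $z(s)$ as follows. The vertex values of $w$ are those of $s$. On the edge $e$, the parameter of $w$ is $|e|^{-2}a_{e,m(1)}$ and that of $z_j$ is $|e|^{-2}a_{e,m(j)}$. The exception is that on boundary edges the parameters of $w$ and of the odd $z_j$ are zero, and the corresponding coefficients are left unused. Let $s^\circ$ be the sum of all unused terms in (\ref{hier}), including the $s_T$. The rule is
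\begin{equation}\label{newrule}
q_T(s)=E_T\big(z(s)\big)+h_T^{-4}\int_T(s^\circ)^2 .
\end{equation}
We use two versions of it.
\begin{itemize}
\item[(A)] For $d\geq\alpha$, orient every edge from its lexicographically smaller end, and take $m(j)=j-1$.
\item[(B)] For $d\geq2\lfloor\alpha/2\rfloor+1$, orient the edges arbitrarily, and take $m(j)=j$ for odd $j$ and $m(j)=j-2$ for even $j$.
\end{itemize}

\subsection{Approximation properties}
\label{subsec:approx}
Both versions converge at second order, even at the least degree allowed by Theorem \ref{main}.

\begin{prop}\label{upper}
Let $\alpha\geq2$ be an integer. Version (A) of (\ref{newrule}) is a translation invariant rule. Version (B) is a rule that does not depend on the orientations, and it is invariant under translations and rotations. For either version, on quasi-uniform triangulations of the rectangle $\Omega$,
$$\big|\on{Cov}\big(\langle f,x_{\tri}\rangle,\langle g,x_{\tri}\rangle\big)-\langle f,L^{-\alpha}g\rangle\big|\leq Ch^2\|f\|\,\|g\|,\qquad f,g\in L^2(\Omega),$$
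where $C$ depends only on $\Omega,\kappa,\alpha,d$ and $\beta$. Moreover, the covariance function of $x_{\tri}$ converges uniformly on $\Omega\times\Omega$ to the kernel of $L^{-\alpha}$.
\end{prop}

For $\alpha=2$ the energy (\ref{energy}) is a Morley discretisation, with the linear interpolant used in the manner of \cite{ab}. For larger $\alpha$ the coupling of $\mathcal{CR}$ and $\mathcal{RT}$ rests on an identity of \cite{marini}. The energy itself is invariant under all isometries. The symmetry is lost only when the chain is stored in a scalar spline, and Theorem \ref{main} shows that this loss is unavoidable.

\section{Examples with $\alpha=2$}
\label{sec:examples}
\subsection{The limit of the least squares model}
\citet[Section 2.3]{lgl} state, without giving a proof, that the field with precision (\ref{ls}) converges weakly to the solution of the SPDE. By Theorem \ref{main}(3) it does not. Its limit can be found directly, because $\mathbf R$ vanishes on piecewise linear functions.

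\begin{prop}\label{lslimit}
Let $x_{\tri}$ have precision (\ref{ls}) on a quasi-uniform triangulation of $\Omega$, with any $d\geq2$. Let $\tilde L=\kappa^4-2\kappa^2\Delta$, with Neumann boundary conditions. Then
$$0\leq\langle f,\tilde L^{-1}f\rangle-\on{Var}\langle f,x_{\tri}\rangle\leq Ch^2\|f\|^2,\qquad f\in L^2(\Omega),$$
where $C$ does not depend on $d$. Consequently $\on{E}\|x_{\tri}\|^2\to\infty$ as $h\to0$.
\end{prop}

Up to a constant factor, the limit is the field (\ref{spde}) with $\alpha=1$ and with $\kappa/\sqrt2$ in place of $\kappa$. Version (A) of (\ref{newrule}) restores the intended limit on the same spline space, with the same sparsity pattern, for every $d\geq2$.

\subsection{Mirror symmetric models of unbounded degree}
Theorem \ref{main} keeps the degree fixed. On a symmetric mesh, the obstruction in part (3) persists when the degree grows, and it has an explicit size. The next statement is reflection positivity, applied to B-coefficients.

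\begin{prop}\label{mirror}
Let $\tri$ be a triangulation that is symmetric under the reflection $\theta$ in a line which meets the interior of no triangle. Let $x$ be a centred Gaussian element of $S_d^0(\tri)$, for any $d$, whose law is invariant under $\theta$ and whose precision matrix couples only B-coefficients of a common triangle. Then, for every point $\bu$ of the domain and every point $\bv$ of the domain on the line,
\begin{equation}\label{rp}
\on{Corr}\{x(\bu),x(\theta\bu)\}\geq\on{Corr}\{x(\bu),x(\bv)\}^2 .
\end{equation}
If $\bv$ is the midpoint of $\bu$ and $\theta\bu$, and $|\bu-\bv|=1/\kappa$, then at least one of these two correlations differs by more than $0.038$ from that of the stationary Mat\'ern field with $\alpha=2$.
\end{prop}

\section{Discussion}
\label{sec:discuss}
In a model assembled triangle by triangle, the degree of the splines limits the smoothness of the Mat\'ern field that can be reached. With a translation invariant rule, smoothness $\nu$ must be an integer and needs degree $\nu+1$. This also limits the gain in sparsity. On a uniform mesh, a separating line carries $d\geq\alpha$ coefficients per edge. That is at least as many as in the $\alpha$ rows of vertices that separate the linear model of \cite{lrl}.

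The rules of Section \ref{subsec:construct} use the higher coefficients as storage, so their sample paths are close to piecewise linear. We do not know the best order of convergence available for given $d$ and $\alpha$, and we have not compared running times. In computations it would be natural to use the parameters of the chain as unknowns, which removes the factors $|e|^{-2}$.

The error estimate uses the full elliptic regularity of the Neumann problem on a rectangle. We have not proved it for other polygons or for variable $\kappa$. The lower bounds of Proposition \ref{lower} do not depend on the domain. They do use translation invariance and a fixed degree, so they do not exclude approximating a fractional $\alpha$ with rules of increasing degree.

\appendix
\section{Appendix}
\subsection{Preliminaries}
\label{app:prelim}
We use the same letter for a quadratic form and its symmetric bilinear form. If $x$ has density proportional to $e^{-q/2}$ on a finite dimensional space and $F$ is linear, then
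\begin{equation}\label{var}
\on{Var}F(x)=\sup_s\{2F(s)-q(s)\}=\sup_{s\neq0}F(s)^2/q(s).
\end{equation}

We need some standard facts about quasi-uniform triangulations of $\Omega$; see \citet[Chapters 4, 5 and 10]{bs}. For piecewise smooth $g$, continuous at the vertices in the second estimate,
\begin{equation}\label{interp}
\|g-\Pi g\|\leq Ch\|\nabla g\|,\qquad\|g-Ig\|+h\|\nabla(g-Ig)\|\leq Ch^2\|\nabla^2g\|.
\end{equation}
Piecewise polynomials of bounded degree satisfy the inverse inequalities $\|\nabla p\|\leq Ch^{-1}\|p\|$ and $\|p\|_{L^4}\leq Ch^{-1/2}\|p\|$. Averaging $v\in\mathcal{CR}$ at the vertices gives $\bar v\in S_1^0(\tri)$ with $\|v-\bar v\|\leq Ch\|\nabla v\|$. With the inverse inequalities and the Sobolev embedding for $\bar v$, this yields
\begin{equation}\label{sob}
\|v\|_{L^4}\leq C(\|v\|+\|\nabla v\|),\qquad v\in\mathcal{CR}.
\end{equation}
For $w\in\mathcal M$ both components of $\nabla w$ lie in $\mathcal{CR}$, since the tangential derivative at the midpoint of an edge is a difference quotient of vertex values.

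Let $g\in H^1(\Omega)$, and let $v$ be piecewise $H^1$ with a jump $[v]$ of mean zero on an edge $e$. On a boundary edge, $[v]$ means the trace. Then $|\int_eg[v]|\leq Ch\|\nabla g\|_{\omega_e}\|\nabla v\|_{\omega_e}$, where $\omega_e$ is the union of the triangles containing $e$. Integrating by parts on each triangle therefore gives
\begin{align}
|\langle\sigma,\nabla v\rangle+\langle\on{div}\sigma,v\rangle|&\leq Ch\|\sigma\|_{H^1}\|\nabla v\|,&&v\in\mathcal{CR},\label{g1}\\
\langle g,\on{div}v\rangle+\langle\nabla g,v\rangle&=0,&&v\in\mathcal{RT},\label{g2}\\
|\langle\Sigma,\nabla^2w\rangle+\langle\on{div}\Sigma,\nabla w\rangle|&\leq Ch\|\Sigma\|_{H^1}\|\nabla^2w\|,&&w\in\mathcal M.\label{g3}
\end{align}
Here $\sigma$ is an $H^1$ vector field with $\sigma\cdot\bn=0$ on $\partial\Omega$, and $\Sigma$ is a symmetric $H^1$ matrix field with $\Sigma\bn$ parallel to the normal $\bn$ on $\partial\Omega$.

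Finally, we use the Crouzeix--Raviart error estimate for the Neumann problem on a convex polygon. Let $g\in L^2(\Omega)$, $\phi\in H^1(\Omega)$ and $z\in\mathcal{CR}$ have mean zero. Suppose that $\langle\nabla\phi,\nabla v\rangle=-\langle g,v\rangle$ for all $v\in H^1(\Omega)$, and $\langle\nabla z,\nabla v\rangle=-\langle g,v\rangle$ for all $v\in\mathcal{CR}$. Then
\begin{equation}\label{crerr}
\|z-\phi\|+h\|\nabla(z-\phi)\|\leq Ch^2\|g\|.
\end{equation}

\subsection{Proof of Theorem \ref{main}}
Sufficiency for $\alpha\geq2$ is Proposition \ref{upper}. For $\alpha=1$ the rule $\int_T\kappa^2p^2+|\nabla p|^2$ is invariant under all isometries. Its covariance operator is the Galerkin approximation of $L^{-1}$, which converges for every $d$.

For necessity, let $a$ be the length of the shorter side of $\Omega$. Starting from a corner, fill $\Omega$ with squares of side $a/n$, stretching the last row by a factor in $[1,2)$, and cut each cell along the diagonal of positive slope. These triangulations are quasi-uniform. After a fixed rigid change of coordinates they agree, for large $n$, with $\mathcal T_h$ for $\gamma=1/2$ near a small disc $U$ at the centre of $\Omega$.

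The kernel of $L^{-\alpha}$ is the sum of $r_\alpha(\bu-\bv')$ over the images $\bv'$ of $\bv$ under the group generated by the reflections in the sides of $\Omega$. Away from the origin $r_\alpha$ is smooth, and it decays exponentially with all its derivatives. So a consistent rule satisfies (\ref{local}), and Proposition \ref{lower} applies. \done

\subsection{Proof of Proposition \ref{lower}}
Add $\varepsilon_h\int_Tp^2$ to every $q_T$, with $\varepsilon_h>0$ so small that the covariance operator of $x_h$ changes by at most $h$ in norm. This preserves (\ref{local}) and all symmetries. We may thus assume that the forms on $\mathcal T_h$ are positive definite.

Extend these forms periodically to all of $\mathcal T_h$. The B-form basis consists of the translates $\psi_j(\cdot-n)$, $n\in\Lambda_h$, of $d^2$ functions $\psi_j$. For $\xi\in\mathbb C^2$ define
$$\mathbf Q_h(\xi)_{jl}=\sum_{n\in\Lambda_h}e^{\ii\xi\cdot n}q\big(\psi_j,\psi_l(\cdot-n)\big),\qquad b_j(\xi)=\int\psi_j(\bu)e^{\ii\xi\cdot\bu}d\bu,$$
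$$S_h(\xi)=(\gamma h^2)^{-1}\,b(-\xi)'\,\mathbf Q_h(\xi)^{-1}b(\xi).$$
A prime denotes the transpose, and a star will denote the conjugate transpose. For real $\xi$ the matrix $\mathbf Q_h(\xi)$ is Hermitian positive definite. Indeed, $c^*\mathbf Q_h(\xi)c$ is the sum of $q_T(\bar s,s)$ over the two triangles of a lattice cell, where $s=\sum_{l,n}c_le^{\ii\xi\cdot n}\psi_l(\cdot-n)$.

The function $S_h$ belongs to the periodic model on the whole plane, whereas (\ref{local}) concerns $x_h$. The first lemma connects the two.

\begin{lemma}\label{symbol}
The number $\alpha$ is an integer and $\alpha\leq d$. There is a nonzero polynomial $P$ such that, along a subsequence, on each compact subset of $\{\xi\in\mathbb C^2:P(\xi)\neq0\}$ the matrix $\mathbf Q_h$ is eventually invertible and $S_h\to S$ uniformly. If $\alpha=d$, then $P$ is a constant multiple of $1/S$.
\end{lemma}

\noindent\emph{Proof. Step 1: the determinant.}
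The entries of $\mathbf Q_h$ are Laurent polynomials in $\zeta_1=e^{\ii h\xi\cdot\be_1}$ and $\zeta_2=e^{\ii h\xi\cdot\be_2}$. Choose the $\psi_j$ so that the first $d$ have their domain points on the axis $u_2=0$ and the others have them in the open strip $0<u_2<\gamma h$. Then the exponents of $\zeta_2$ in $\mathbf Q_h$ are $-1$, $0$ and $1$. The exponent $1$ occurs only in the first $d$ columns, and $-1$ only in the first $d$ rows. Hence the exponents of $\zeta_2$ in $\det\mathbf Q_h$ lie in $[-d,d]$. Replacing the $\psi_j$ by translates does not change the determinant, so the same argument with lines parallel to $\be_2$ applies to $\zeta_1$.

We can therefore choose $\varrho_h>0$ such that
$$P_h(\xi):=\varrho_h(\zeta_1\zeta_2)^d\det\mathbf Q_h(\xi)=\sum_{j,l=0}^{2d}p_{jl}^h\Big(\frac{\zeta_1-1}{h}\Big)^j\Big(\frac{\zeta_2-1}{h}\Big)^l,\qquad\max_{j,l}|p^h_{jl}|=1 .$$
Pass to a subsequence along which the coefficients converge. Then $P_h$ converges locally uniformly to a nonzero polynomial $P$, of degree at most $2d$ in each of the coordinates $\xi\cdot\be_1$ and $\xi\cdot\be_2$. Write $P_h(D)$ for the difference operator in which $\zeta_j$ acts as $g\mapsto g(\cdot+h\be_j)$, and let $P(D)=P(-\ii\nabla)$. If $g_h\to g$ in $C_c^\infty(U)$, then $P_h(D)g_h\to P(D)g$ in $C_c^\infty(U)$.

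\smallskip\noindent\emph{Step 2: a local identity.}
Let $\mathcal C_h$ and $\mathcal C$ be the two sides of (\ref{local}), extended bilinearly to complex functions. By the Banach--Steinhaus theorem for bilinear forms on Fr\'echet spaces, $\mathcal C_h(f_h,g_h)\to\mathcal C(f,g)$ whenever $f_h\to f$ and $g_h\to g$ in $C_c^\infty(U)$.

Let $\mathbf A_h=P_h\mathbf Q_h^{-1}$. By Cramer's rule its entries are Laurent polynomials of degree bounded in terms of $d$. So it defines a difference operator $\mathbf A_h(D)$, of range $O(h)$, on $\mathbb C^{d^2}$-valued sequences indexed by $\Lambda_h$. For $g\in C_c^\infty(U)$ let $\hat g$ be the sequence $\hat g_{n,j}=\int g\,\psi_j(\cdot-n)$. For small $h$ the sequence $\mathbf A_h(D)\hat g$ is supported well inside $U$. The precision matrix of $x_h$ acts on it as $\mathbf Q_h(D)$, and so maps it to $P_h(D)\hat g=\widehat{P_h(D)g}$. Hence
\begin{equation}\label{key}
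\mathcal C_h\big(f,P_h(D)g\big)=\hat f\,'\mathbf A_h(D)\hat g .
\end{equation}

\smallskip\noindent\emph{Step 3: $PS$ is a polynomial.}
If $f$ and $g$ have disjoint supports, the right side of (\ref{key}) vanishes for small $h$, so $\mathcal C(f,P(D)g)=0$. The form $\mathcal C(f,P(D)g)$ has the distribution kernel $(P(D)r_\alpha)(\bu-\bv)+\rho_1(\bu,\bv)$, with $\rho_1$ smooth, and this kernel vanishes off the diagonal. Fixing $\bv$, we see that the restriction of $P(D)r_\alpha$ to $\mathbb R^2\setminus\{0\}$ extends smoothly across the origin. The extension $\varsigma$ is a Schwartz function. Thus $P(D)r_\alpha=\varsigma+N(D)\delta_0$ for a polynomial $N$, and $PS-N$ is a Schwartz function on $\mathbb R^2$.

On any ray, for $t=|\xi|>\kappa$, the binomial series expresses $PS-N$ as an absolutely convergent sum of real powers of $t$, with exponents decreasing to $-\infty$. Rapid decay forces every coefficient to vanish. So $PS=N$ for $|\xi|>\kappa$, and by analyticity on all of $\mathbb R^2$. It follows that $\varsigma=0$, that $\rho_1=0$, and that
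\begin{equation}\label{N}
\mathcal C\big(f,P(D)g\big)=\int f\,N(D)g .
\end{equation}
Since $P\neq0$, the function $S$ is rational, so $\alpha$ is an integer. Now $P=N\cdot(\kappa^2+\xi_1^2+\xi_2^2)^\alpha$, and the second factor has degree exactly $2\alpha$ in each of $\xi\cdot\be_1$ and $\xi\cdot\be_2$. Hence $\alpha\leq d$, and $N$ is constant if $\alpha=d$.

\smallskip\noindent\emph{Step 4: convergence at complex frequencies.}
Choose $\phi,\chi\in C_c^\infty(U)$ with $\int\phi=1$ and $\chi=1$ near the support of $\phi$. Let $\phi_h$ be the average of $\phi(\cdot+\bv)$ over $\bv$ in the cell spanned by $h\be_1$ and $h\be_2$. Then $\phi_h\to\phi$ in $C_c^\infty(U)$, and $\sum_n\phi_h(\cdot+n)=(\gamma h^2)^{-1}$.

Take $f=\phi_he^{-\ii\xi\cdot\bu}$ and $g=\chi e^{\ii\xi\cdot\bu}$. Near the support of $f$ we have $\hat g_n=e^{\ii\xi\cdot n}b(\xi)$, while $\sum_ne^{\ii\xi\cdot n}\hat f_n=(\gamma h^2)^{-1}b(-\xi)$. For small $h$ the right side of (\ref{key}) is therefore the entire function
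$$N_h(\xi)=(\gamma h^2)^{-1}b(-\xi)'\mathbf A_h(\xi)b(\xi)=P_h(\xi)S_h(\xi).$$
By Step 2 and (\ref{N}), $N_h(\xi_h)\to N(\xi)$ whenever $\xi_h\to\xi$ in $\mathbb C^2$. So $N_h\to N$ locally uniformly, and $S_h=N_h/P_h\to N/P=S$ locally uniformly where $P\neq0$. \done

This proves part (1). For the other parts, fix a real horizontal frequency $k$ and suppose that the rule is invariant under $\theta$, in one of two cases:
\begin{itemize}
\item[(R)] $\theta(u_1,u_2)=(u_1,-u_2)$ and $k$ is arbitrary; we put $n_-=0$;
\item[(H)] $\theta\bu=-\bu$ and $k=0$; we put $n_-=\lfloor(d-1)/2\rfloor$.
\end{itemize}
Let $\ell=\gamma h$, and let $J$ be the diagonal matrix with $d-n_-$ entries $1$ followed by $n_-$ entries $-1$.

\begin{lemma}\label{strip}
There are an entire function $c:\mathbb C\to\mathbb C^d$ and a $d\times d$ matrix function $R(\eta)=A+Be^{\ii\ell\eta}+B^*e^{-\ii\ell\eta}$, Hermitian positive definite for real $\eta$, such that
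$$JR(\eta)J=R(-\eta),\qquad Jc(\eta)=c(-\eta),$$
and $S_h(k,\eta)-c(\bar\eta)^*R(\eta)^{-1}c(\eta)$ is entire. The matrix $R(\eta)$ is invertible whenever $\mathbf Q_h(k,\eta)$ is.
\end{lemma}

\noindent\emph{Proof.}
Let $\mathcal V$ be the space of complex splines on $\mathcal T_h$ with $s(\bu+h\be_1)=e^{\ii kh}s(\bu)$. Write $[s,\tilde s]=\sum_Tq_T(\bar s,\tilde s)$ and $(s,g)=\int\bar sg$, both taken over one horizontal period, for $s$ of bounded vertical support. The operators
$$(Vs)(\bu)=e^{\ii kh/2}s(\bu-h\be_2),\qquad\Theta s=s\circ\theta$$
map $\mathcal V$ onto itself and preserve both pairings. They satisfy $\Theta V\Theta=V^{-1}$ on $\mathcal V$. In case (R) this follows from $\theta\be_2=\be_1-\be_2$, and in case (H) from $k=0$. The wave $g_\eta(\bu)=e^{\ii(ku_1+\eta u_2)}$ satisfies $g_\eta\circ\theta=g_{-\eta}$.

Take the $\psi_j$ as in Step 1 and put $\tilde\psi_j=\sum_{m\in\mathbb Z}e^{\ii khm}\psi_j(\cdot-mh\be_1)$. Then
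$$\mathbf Q_h(k,\eta)_{jl}=\sum_me^{\ii m\ell\eta}[\tilde\psi_j,V^m\tilde\psi_l],\qquad b_j(k,\eta)=(\tilde\psi_j,g_\eta).$$
The $\tilde\psi_j$ with $j>d$ span the space $\mathcal B$ of elements of $\mathcal V$ that vanish outside $0<u_2<\ell$. Their block of $\mathbf Q_h$ is positive definite and does not depend on $\eta$.

Let $\mathcal H$ consist of the elements of $\mathcal V$ that vanish outside $|u_2|<\ell$ and are $[\cdot,\cdot]$-orthogonal to $\mathcal B$ and to $V^{-1}\mathcal B=\Theta\mathcal B$. It is invariant under $\Theta$, and restriction to the axis maps it bijectively onto the $d$-dimensional space of traces of $\mathcal V$. In case (R), $\Theta$ fixes every trace. In case (H), a trace is a polynomial of degree at most $d$ on $[0,h]$ with equal end values. It changes sign under $\Theta$ exactly when it is odd about $h/2$, and then it vanishes at both ends. Such polynomials form a space of dimension $\lfloor(d-1)/2\rfloor$. In both cases $\mathcal H$ has a basis with $\Theta\varphi_j=J_{jj}\varphi_j$. Define
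$$R(\eta)_{jl}=\sum_{m=-1}^1e^{\ii m\ell\eta}[\varphi_j,V^m\varphi_l],\qquad c_j(\eta)=(\gamma h^2)^{-1/2}(\varphi_j,g_\eta).$$
The two symmetry relations follow by applying $\Theta$.

The space $\mathcal H$ is orthogonal to every $V^m\mathcal B$. So replacing $\tilde\psi_1,\dots,\tilde\psi_d$ by $\varphi_1,\dots,\varphi_d$ is block Gaussian elimination of $\mathcal B$, followed by a constant change of basis, and $R$ is the resulting Schur complement. This gives positivity and invertibility. For real $\eta$, it splits $S_h=(\gamma h^2)^{-1}b^*\mathbf Q_h^{-1}b$ into $c^*R^{-1}c$ and the contribution of the $\mathcal B$-block. The latter extends to an entire function because that block is constant. Analytic continuation completes the proof. \done

\begin{lemma}\label{index}
In case (R) or (H), if $P(k,\cdot)$ is not identically zero, then $\lfloor\alpha/2\rfloor\leq n_-$.
\end{lemma}

\noindent\emph{Proof.}
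Let $\omega=\kappa^2+k^2$. Choose a closed disc $\mathbb D$ with centre $\omega$ and radius less than $\omega$, such that $P(k,\ii\sqrt\mu)\neq0$ on its boundary. For $\mu$ near $\mathbb D$ and small $h$, put
$$\epsilon=\ell^2/4,\qquad t=\sqrt{\epsilon\mu},\qquad\eta(\mu)=\frac{2\ii}{\ell}\on{artanh}t,\qquad F_h(\mu)=S_h\big(k,\eta(\mu)\big),$$
using principal branches. Since $\eta(\mu)\to\ii\sqrt\mu$, Lemma \ref{symbol} gives
\begin{equation}\label{Flim}
F_h(\mu)\to(\omega-\mu)^{-\alpha}\quad\text{uniformly on }\partial\mathbb D .
\end{equation}

We have $e^{\ii\ell\eta}=(1-t)/(1+t)$, and therefore
$$(1-t^2)R(\eta)=X-t^2Y+tZ,\qquad X=R(0),\quad Y=R(\pi/\ell),\quad Z=2(B^*-B).$$
The matrices $X$ and $Y$ are positive definite and commute with $J$. Call their diagonal blocks $X_\pm$ and $Y_\pm$. The matrix $Z$ anticommutes with $J$, so its diagonal blocks vanish and $ZJ$ is Hermitian. Let $D_t$ be diagonal, with entries $1$ in the first block and $1/t$ in the second. Then
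$$G(\mu):=(1-t^2)D_tR(\eta)JD_t=\begin{pmatrix}X_+-\epsilon\mu Y_+&0\\0&Y_--(\epsilon\mu)^{-1}X_-\end{pmatrix}+ZJ .$$
Thus $G(\bar\mu)^*=G(\mu)$, and
\begin{equation}\label{loewner}
G(\lambda)-G(\mu)=(\mu-\lambda)K(\lambda)JK(\mu),\qquad K(\mu)=\begin{pmatrix}(\epsilon Y_+)^{1/2}&0\\0&\mu^{-1}(X_-/\epsilon)^{1/2}\end{pmatrix}.
\end{equation}
Put $v(\mu)=(1-t^2)^{1/2}D_t\,c(\eta(\mu))$. Since $\overline{\eta(\mu)}=-\eta(\bar\mu)$, Lemma \ref{strip} shows that $F_h(\mu)-v(\bar\mu)^*G(\mu)^{-1}v(\mu)$ is holomorphic near $\mathbb D$. For small $h$ in the subsequence, $G$ is invertible on $\partial\mathbb D$.

For a complex polynomial $p$ of degree less than $\alpha$, let $a(\mu)=p(\mu)v(\mu)$ and
$$y(p)=\frac1{2\pi\ii}\oint_{\partial\mathbb D}K(\mu)G(\mu)^{-1}a(\mu)\,d\mu\in\mathbb C^d .$$
The circle is symmetric about the real axis, so $y(p)^*=(2\pi\ii)^{-1}\oint a(\bar\lambda)^*G(\lambda)^{-1}K(\lambda)\,d\lambda$. We may take $\lambda$ on a slightly larger circle without crossing a singularity. By (\ref{loewner}),
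$$y(p)^*Jy(p)=\frac1{(2\pi\ii)^2}\oint\!\!\oint a(\bar\lambda)^*\,\frac{G(\mu)^{-1}-G(\lambda)^{-1}}{\mu-\lambda}\,a(\mu)\,d\mu\,d\lambda .$$
The term with $G(\lambda)^{-1}$ integrates to zero in $\mu$. Cauchy's formula in $\lambda$ evaluates the other term, and gives
\begin{equation}\label{hankel}
y(p)^*Jy(p)=-\frac1{2\pi\ii}\oint_{\partial\mathbb D}\overline{p(\bar\mu)}\,p(\mu)F_h(\mu)\,d\mu .
\end{equation}
Since $y$ is linear in $p$, this Hermitian form has at most $n_-$ negative eigenvalues. By (\ref{Flim}), its matrix in the basis $(\omega-\mu)^j$, $0\leq j<\alpha$, converges to the matrix with ones on the antidiagonal and zeros elsewhere. That matrix has the eigenvalue $-1$ with multiplicity $\lfloor\alpha/2\rfloor$. Hence $\lfloor\alpha/2\rfloor\leq n_-$. \done

For part (3), choose a real $k$ with $P(k,\cdot)\not\equiv0$. Case (R) of Lemma \ref{index} gives $\alpha=1$. In part (2) there is nothing to prove if $\alpha\leq d-1$. If $\alpha=d$, then $P(0,\cdot)\not\equiv0$ by Lemma \ref{symbol}, and case (H) gives $\lfloor d/2\rfloor\leq\lfloor(d-1)/2\rfloor$. So $d$ is odd and equals $2\lfloor\alpha/2\rfloor+1$. \done

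\subsection{Proof of Proposition \ref{upper}}
\emph{Step 1: the rule and its symmetries.}
The restrictions of $z(s)$ and $s^\circ$ to $T$ depend only on $s|_T$, on the orientations of the edges of $T$, and on which of them lie on the boundary. Suppose that $q_T(s)=0$. Then on $T$ we have $Iw=0$ and $\nabla^2w=0$, so $w=0$. All $y_j$ vanish, so each $z_j$ is constant with mean zero. Also $s^\circ=0$. Hence $s|_T=0$, and $q_T$ is positive definite.

The lexicographic orientation is translation invariant, which settles (A). In (B), the map $m$ is injective, its values are at most $2\lfloor\alpha/2\rfloor-1\leq d-2$, and $m(j)$ has the parity of $j$. Reversing $e$ multiplies $a_{e,m(j)}$ by $(-1)^j$ and $\bn_e$ by $-1$. So $z(s)$ and $s^\circ$ do not change. Translations and rotations preserve the relation between the tangent and $\bn_e$, and they preserve (\ref{energy}). This proves the invariance of (B).

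\smallskip\noindent\emph{Step 2: reduction to chains.}
Let $E=\sum_TE_T$ and $\|z\|_E=E(z)^{1/2}$. A field $v\in\mathcal{RT}$ satisfies $v-\Pi v=\frac12(\on{div}v)(\bu-\bu_T)$ on $T$, where $\bu_T$ is the centroid. With (\ref{interp}), this gives $\|z_j-\Pi z_j\|\leq Ch\|y_{j+1}\|$ for both parities of $j$. Hence every chain satisfies
\begin{equation}\label{close}
\|\nabla(w-Iw)\|+\sum_{j=2}^{\alpha-1}\|z_j-y_j\|\leq Ch\|z\|_E,\qquad\|\nabla w\|+\sum_{j=2}^{\alpha-1}\|z_j\|\leq C\|z\|_E .
\end{equation}
By scaling, the sum of the squares of the edge parameters is at most $Ch^{-2}\|z\|_E^2$. Each parameter enters (\ref{hier}) multiplied by a function $|e|^2\chi_{e,m}$, which has norm $O(h^3)$ and is supported on at most two triangles. Also $\|s^\circ\|\leq h^2q(s)^{1/2}$. Therefore
\begin{equation}\label{small}
\|s-Is\|\leq Ch^2q(s)^{1/2}.
\end{equation}
By (\ref{var}), $\langle f,x_{\tri}-Ix_{\tri}\rangle$ has standard deviation at most $Ch^2\|f\|$.

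The map $s\mapsto(z(s),s^\circ)$ is a linear bijection onto a product space. So $z(x_{\tri})$ has density proportional to $e^{-E/2}$ on the space of all chains. Since $Is=Iw$, it is enough, by (\ref{var}) and polarisation, to prove for $\|f\|=1$ that
\begin{equation}\label{goal}
\sup_z\{2F(z)-E(z)\}=\langle f,L^{-\alpha}f\rangle+O(h^2),\qquad F(z)=\langle f,Iw\rangle .
\end{equation}

By density, let $f$ be a finite combination of the cosine eigenfunctions of $L$. Put $\phi=L^{-\alpha}f$ and $\phi_j=\partial^j\phi$, so that $\phi_{2j}=\Delta^j\phi$ and $\phi_{2j+1}=\nabla\Delta^j\phi$. The cosine expansion shows that $\|\phi\|_{H^{2\alpha}}\leq C$, that $\|\nabla^2\phi\|=\|\phi_2\|$, and that
\begin{equation}\label{binom}
\sum_{j=0}^\alpha(-1)^jc_j\phi_{2j}=f,\qquad\sum_{j=0}^\alpha c_j\|\phi_j\|^2=\langle f,\phi\rangle .
\end{equation}
On $\partial\Omega$ the odd $\phi_j$ have zero normal component, and $(\nabla^2\phi)\bn$ is parallel to $\bn$. The even $\phi_j$ with $j\geq2$ have mean zero.

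\smallskip\noindent\emph{Step 3: a comparison chain.}
Let $\hat w\in\mathcal M$ have the same vertex values as $\phi$ and the same edge means of the normal derivative. Then $\nabla\hat w$ and $\nabla\phi$ have equal means on every edge, so $\nabla^2\hat w=\Pi\nabla^2\phi$. Also $I\hat w=I\phi$.

For even $j$ with $2\leq j\leq\alpha-1$, let $\hat z_j\in\mathcal{CR}$ have mean zero and satisfy
\begin{equation}\label{crdef}
\langle\nabla\hat z_j,\nabla v\rangle=-\langle\Pi\phi_{j+2},v\rangle,\qquad v\in\mathcal{CR}.
\end{equation}
Here $\|\phi_{j+2}\|_{H^1}\leq C$, because $j+3\leq2\alpha$. By (\ref{interp}) and the orthogonality of $\Pi$,
\begin{equation}\label{osc}
|\langle\phi_{j+2}-\Pi\phi_{j+2},v\rangle|\leq Ch^2\|\nabla v\|,\qquad v\in H^1(\Omega).
\end{equation}
So the exact Neumann solution with datum $\Pi\phi_{j+2}$ is within $O(h^2)$ of $\phi_j$ in $H^1$, and (\ref{crerr}) gives
\begin{equation}\label{zj}
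\|\hat z_j-\phi_j\|+h\|\nabla\hat z_j-\phi_{j+1}\|\leq Ch^2 .
\end{equation}

If $j+1\leq\alpha-1$, follow \cite{marini} and put
$$\hat z_{j+1}=\nabla\hat z_j+\tfrac12(\Pi\phi_{j+2})(\bu-\bu_T)\quad\text{on each }T.$$
Then $\Pi\hat z_{j+1}=\nabla\hat z_j$ and $\on{div}\hat z_{j+1}=\Pi\phi_{j+2}$. By (\ref{crdef}), $\sum_T\int_{\partial T}v\,\hat z_{j+1}\cdot\bn=0$ for all $v\in\mathcal{CR}$. The normal components are constant on each edge, so testing with the basis function of each edge shows that $\hat z_{j+1}\in\mathcal{RT}$.

This defines a chain $\hat z$. For even $j\leq\alpha$ it has $\hat y_j=\Pi\phi_j$, and so $\|\hat y_j\|^2=\|\phi_j\|^2+O(h^2)$. In the same way $\|\nabla^2\hat w\|^2=\|\phi_2\|^2+O(h^2)$. For odd $j$ with $3\leq j\leq\alpha$, (\ref{crdef})--(\ref{zj}) give
$$\|\hat y_j\|^2=-\langle\Pi\phi_{j+1},\hat z_{j-1}\rangle=-\langle\phi_{j+1},\phi_{j-1}\rangle+O(h^2)=\|\phi_j\|^2+O(h^2).$$
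Next, $\|I\phi\|^2=\|\phi\|^2+O(h^2)$ and
$$\|\nabla I\phi\|^2=\|\phi_1\|^2-2\langle\phi_2,I\phi-\phi\rangle+\|\nabla(I\phi-\phi)\|^2=\|\phi_1\|^2+O(h^2).$$
Finally, $\Pi\hat z_j-\hat y_j$ vanishes for odd $j$, and has norm $O(h^2)$ for even $j$ by (\ref{zj}). The last sum in (\ref{energy}) therefore contributes $O(h^2)$ to $E(\hat z)$. With (\ref{binom}) we obtain
\begin{equation}\label{value}
E(\hat z)=\langle f,\phi\rangle+O(h^2),\qquad F(\hat z)=\langle f,\phi\rangle+O(h^2).
\end{equation}

\smallskip\noindent\emph{Step 4: the residual.}
Let $z$ be any chain, and write $\approx$ for equality up to $O(h)\|z\|_E$. By Step 3 and the Cauchy--Schwarz inequality,
$$E(\hat z,z)\approx c_0\langle\phi,Iw\rangle+c_1\langle\phi_1,\nabla Iw\rangle+c_2\langle\nabla^2\phi,\nabla^2w\rangle+\sum_{j=3}^\alpha c_j\langle\phi_j,y_j\rangle .$$
For $3\leq l\leq j\leq\alpha$, apply (\ref{g1}) if $l$ is odd and (\ref{g2}) if $l$ is even, and then (\ref{close}). This gives
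$$\langle\phi_{2j-l},y_l\rangle\approx-\langle\phi_{2j-l+1},z_{l-1}\rangle\approx-\langle\phi_{2j-l+1},y_{l-1}\rangle .$$
Iterate from $l=j$ down to $l=3$, and then use (\ref{g3}) with $\Sigma$ equal to $\phi_{2j-2}$ times the identity matrix:
$$\langle\phi_j,y_j\rangle\approx(-1)^j\langle\phi_{2j-2},\Delta w\rangle\approx(-1)^{j+1}\langle\phi_{2j-1},\nabla Iw\rangle=(-1)^j\langle\phi_{2j},Iw\rangle .$$
Similarly, (\ref{g3}) with $\Sigma=\nabla^2\phi$ gives $\langle\nabla^2\phi,\nabla^2w\rangle\approx\langle\phi_4,Iw\rangle$. Also $\langle\phi_1,\nabla Iw\rangle=-\langle\phi_2,Iw\rangle$. By (\ref{binom}), $E(\hat z,z)\approx F(z)$. Now
$$\sup_z\{2F(z)-E(z)\}=2F(\hat z)-E(\hat z)+\sup_z\big\{2\big(F(z)-E(\hat z,z)\big)-E(z)\big\},$$
and the last supremum lies between $0$ and $Ch^2$. Together with (\ref{value}), this proves (\ref{goal}).

\smallskip\noindent\emph{Step 5: uniform convergence.}
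By (\ref{close}), (\ref{small}) and an inverse inequality, $\|\nabla(s-w)\|\leq Ch\,q(s)^{1/2}$. Apply the $L^4$ inverse inequality to this difference, and (\ref{sob}) to the components of $\nabla w$. We get $\|\nabla s\|_{L^4}\leq Cq(s)^{1/2}$, and also $\|s\|\leq Cq(s)^{1/2}$. Morrey's inequality and (\ref{var}) now give
$$\on{Var}x_{\tri}(\bu)\leq C,\qquad\on{Var}\{x_{\tri}(\bu)-x_{\tri}(\bv)\}\leq C|\bu-\bv| .$$
So the covariance functions are uniformly bounded and equicontinuous. The operator estimate identifies every uniform limit point as the kernel of $L^{-\alpha}$, and the Arzel\`a--Ascoli theorem completes the proof. \done

\subsection{Proof of Proposition \ref{lslimit}}
Let $\tilde q(s)=\kappa^4\|s\|^2+2\kappa^2\|\nabla s\|^2$. The form $q$ assembled from (\ref{lsrule}) satisfies $q\geq\tilde q$ on $S_d^0(\tri)$, with equality on $S_1^0(\tri)$. By (\ref{var}),
$$\sup_{s\in S_1^0(\tri)}\{2\langle f,s\rangle-\tilde q(s)\}\leq\on{Var}\langle f,x_{\tri}\rangle\leq\sup_{s\in H^1(\Omega)}\{2\langle f,s\rangle-\tilde q(s)\}=\langle f,\phi\rangle,$$
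where $\phi=\tilde L^{-1}f$. Taking $s=I\phi$ on the left gives $\langle f,\phi\rangle-\tilde q(\phi-I\phi)$. By (\ref{interp}) and $H^2$ regularity, $\tilde q(\phi-I\phi)\leq Ch^2\|f\|^2$. For the last assertion, sum the variances over an orthonormal eigenbasis of $\tilde L$ and use Fatou's lemma. The trace of $\tilde L^{-1}$ is infinite in two dimensions. \done

\subsection{Proof of Proposition \ref{mirror}}
Let $\mathcal F$ be generated by the B-coefficients whose domain points lie on the line. Domain points strictly on opposite sides never share a triangle. So the coefficients on the two sides are independent given $\mathcal F$, and hence so are $x(\bu)$ and $x(\theta\bu)$. The reflection fixes each coefficient on the line, so these two variables have the same conditional mean $M$. Since $x(\bv)$ is $\mathcal F$-measurable,
$$\on{Cov}\{x(\bu),x(\theta\bu)\}=\on{Var}M\geq\frac{\on{Cov}\{M,x(\bv)\}^2}{\on{Var}x(\bv)}=\frac{\on{Cov}\{x(\bu),x(\bv)\}^2}{\on{Var}x(\bv)} .$$
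Dividing by $\on{Var}x(\bu)=\on{Var}x(\theta\bu)$ gives (\ref{rp}).

For $\alpha=2$ the Mat\'ern correlation at distance $t/\kappa$ is $tK_1(t)$, where $K_1$ is the modified Bessel function. We have $K_1(1)>0.6019$ and $2K_1(2)<0.2798$. If both errors were at most $0.038$, then (\ref{rp}) would give $0.3178>0.5639^2$. This is false, since $0.5639^2>0.3179$. \done

\end{document}
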